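\documentclass[11pt,letterpaper]{article}
\usepackage{fullpage,cite,amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{claim}{Claim}
\newtheorem*{restated}{Theorem 2, restated}

\newcommand{\Ctx}{\mathcal{P}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\Lin}{\mathsf{L}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\val}{\operatorname{val}}
\newcommand{\inte}{\operatorname{int}}
\newcommand{\define}[1]{\textbf{#1}}

\begin{document}

\title{Escaping the Paradox of Fair Computer-Aided Decision Making}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Morgan and Pass showed that, outside of trivial situations, a classifier with equalized odds leaves some rational decision-maker with a reason to discriminate. Their decision-maker decides a single case. We study a decision-maker who, like a judge, uses the same classifier on a long stream of cases.

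We show that the paradox can then be removed \emph{exactly}. One classifier with memory satisfies equalized odds in every case, and makes it optimal for a decision-maker with \emph{any} utility function never to look at anyone's group. It uses no payments and no binding promises, and its total loss against the best fair decision rule is independent of the length of the stream. We characterize, up to a set of base rates of measure zero, when such a classifier exists. For yes/no decisions, a fair classifier need only be more informative than the group label. For decisions with $n$ options, it must also be able, on occasion, to supply the same evidence as $n-1$ independent group labels.
\end{abstract}

\section{Introduction}
A risk score does not detain anyone. It is shown to a judge, who also sees the defendant and has her own view of the costs of each kind of mistake. Making the score fair is thus of limited use unless the judge, acting rationally, uses it fairly.

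Morgan and Pass \cite{mp} formalized this problem. An individual has a \define{class} $C$ (say, whether they will reoffend), a \define{group} $G$ (say, their race) and observable \define{features} $X$. The joint distribution is a \define{classification context} $\Ctx$. A classifier maps $X$ to an outcome. A decision-maker (DM) sees the outcome and the group, picks an action $a$, and receives utility $u(C,a)$.

\paragraph{Fairness in a Single Case.}
A classifier satisfies \define{fair treatment}, or equalized odds \cite{hardt}, if its outcome is independent of the group given the class. It satisfies \define{rational fairness} if, for every $u$, some optimal strategy of the DM ignores the group. Together these properties make the final decisions fair. Morgan and Pass proved that they can be had together only in trivial contexts, even if the DM has just two actions. With two classes, this means that the base rates are equal or the class can be predicted without error.

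\paragraph{Fairness in a Stream of Cases.}
We keep both requirements, with zero error, and change the setting. Individuals now arrive one after another, and the DM maximizes her total utility with discount factor $1-1/T$. Equivalently, $T$ is her expected caseload. The classifier is \define{stateful}: the DM may choose a setting for it before the first case, and its advice may depend on earlier cases. It must satisfy fair treatment in every case, whatever the history. It does not know $u$, and it cannot pay the DM or restrict her actions. Its only instrument is the advice it will give later.

\subsection{Our Main Theorem}
A DM can always discard the advice and judge by group alone. If this beats every fair use of the features, no advice will make her fair. For yes/no decisions, we show that this is essentially the only obstacle.

\paragraph{The binary case (warm-up).}
Suppose there are two classes, two groups and two actions. Let $R$ be the set of pairs (false positive rate, true positive rate) achieved by classifiers satisfying fair treatment. Let $z$ be the pair achieved by simply predicting class $1$ for the first group and class $0$ for the second.

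\begin{theorem}\label{thm:binary}
\emph{(Binary contexts.)}
\begin{enumerate}
\item[(1)] If $z$ is in the interior of $R$, then for all large $T$ some stateful classifier satisfies both fair treatment and rational fairness. Every DM's total utility is within $O(1)$ of what she would get from her best fair decision rule.
\item[(2)] If $z\notin R$, then some DM gains $\Omega(T)$ by discriminating, under every stateful classifier satisfying fair treatment.
\end{enumerate}
\end{theorem}

For a sense of scale, take the recidivism rates of $56\%$ and $42\%$ quoted in \cite{mp}, and suppose the groups have equal size. Then $z\approx(0.43,0.57)$. A fair classifier with both error rates equal to $35\%$ already puts us in case (1). In a single case, nothing short of perfect prediction would do.

\paragraph{The general case.}
With more actions a second obstacle appears. Roughly speaking, a context is \define{$n$-imitating} if a fair classifier can reproduce the evidence about the class carried by the group label, once the groups are merged in any way into at most $n$ blocks. It is \define{$n$-dominant} if a fair classifier can also produce, with some positive probability, the evidence carried by the group labels of $n-1$ independent people from the individual's class. It is \emph{strictly} $n$-dominant if these conditions hold with room to spare.

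\begin{theorem}\label{thm:main}
\emph{(Full characterization, informal.)} Consider any context and DMs with $n$ actions.
\begin{enumerate}
\item[(1)] If the context is strictly $n$-dominant, the conclusion of Theorem \ref{thm:binary} (1) holds.
\item[(2)] If it is not $n$-dominant, fair treatment and rational fairness are incompatible for every $T$, even for a classifier that is told the DM's utility.
\item[(3)] The total gain from discriminating can be kept at most $1$ if the context is $n$-imitating. Otherwise it is $\Omega(T)$.
\item[(4)] The base rates covered by neither (1) nor (2) have measure zero.
\end{enumerate}
\end{theorem}

In part (1), a single threshold on $T$ works for all utilities, including those of DMs who barely value the advice. Moreover, unless some constant decision is optimal for her, \emph{every} optimal strategy of the DM follows the fair advice in every case. Her rationality now forces her to be fair.

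\paragraph{Decision-makers with private evidence.}
In the model of \cite{mp}, the DM knows nothing about an individual beyond the outcome and the group. One of our tools also applies to a DM with unbiased evidence of her own, whose distribution the classifier does not know. Suppose that classes are revealed after each case and that she benefits from the advice by a small margin. She can then be left to decide as she likes in all but a $(\log^2T)/\sqrt T$ fraction of the cases, while her total gain from discriminating falls faster than any inverse polynomial in $T$ (Theorem \ref{thm:private} in Appendix \ref{sec:private}).

\paragraph{Limitations.}
Our classifiers know the context and $T$, and commit to their rules. The one in Theorem \ref{thm:main} has a constant number of initial cases decided without regard to their features, and we have not tried to make the constants small. We do not settle the exceptional set in part (4). Between the $n$-imitating and $n$-dominant conditions, we show only that the unavoidable gain lies between an inverse polynomial in $T$ and $1$.

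\subsection{Related Work}
The impossibility theorem of \cite{mp} follows those of Kleinberg et al.\ \cite{kleinberg} and Chouldechova \cite{chouldechova}. Later works avoid these results by relaxing a requirement or changing the population. Reich and Vijaykumar \cite{reich} characterize when a calibrated score yields equal error rates at one given cutoff; the score itself need not satisfy fair treatment. Canetti et al.\ \cite{canetti} allow decisions to be deferred. Liang et al.\ \cite{liang} study which error rates can be induced by garbling the inputs of an agent with known preferences. Benger and Ligett \cite{benger} keep predictive parity and minimize the violation of equalized odds. Penn and Patty \cite{penn} use group-dependent stakes to equalize the base rates. In our setting the base rates stay unequal and one classifier serves every utility function.

Sustaining behavior by threatening to end a relationship is the standard idea behind folk theorems \cite{fm}, and the upper bound in Theorem \ref{thm:main} (3) is a routine instance of it. Future information is used as an incentive by Ely and Szydlowski \cite{ely}, Zhao et al.\ \cite{zhao} and Ball \cite{ball}, for agents with known preferences; see also Li and Lin \cite{li} on repeated persuasion with independent states. Such threats cannot by themselves give Theorem \ref{thm:main} (1): Appendix \ref{sec:past} shows that the paradox persists for classifiers that react only to their dialogue with the DM.

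Several of our ingredients have precedents. The imitation condition is Blackwell's comparison of experiments for $n$-action problems \cite{blackwell}. A costly opening phase is used to sustain cooperation by Carmichael and MacLeod \cite{cm}. Replacing money with adjustments to other decisions underlies the mechanisms of Jackson and Sonnenschein \cite{js} and Frankel \cite{frankel}. The weights in Appendix \ref{sec:private} are those used by Kamiran and Calders \cite{kc} to reweight training data.

\subsection{Proof Outline}
The obvious construction lets the DM pick a fair decision rule, shows her its recommendations, and falls silent if she overrides one. This fails for a DM who values the fair advice very little. She can wait for a case in which the advice and the group together are convincing, discriminate once, and accept the loss of the advice. We repair it in three steps.

\paragraph{Probation.}
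Before receiving any information, the DM must play each action in a set $B$ of her choice a constant number of times. This is an entry fee measured in her own utility, so it scales with her stakes although we do not know them. It makes a single act of discrimination too small a prize to enter for.

\paragraph{Insurance.}
The fee creates a new problem, since its cost depends on the groups of the individuals on whom it is paid. A DM who is nearly indifferent about entering will pay on some groups and quit on others. We cancel this dependence by slightly tilting all later advice, so that the difference is repaid in future decisions. The repayment is the same linear function of $u$ as the difference itself, so it is correct for all utilities at once.

\paragraph{A ladder of information.}
We cannot insist that $B$ contain every action, since some action may be disastrous for the DM. But then she might pay in actions she does not care about and use the advice for one she does. We therefore let the strength of the advice grow with $|B|$, by a little more than one group label per action. Whatever she could learn by combining her advice with the group, she can obtain in every case by adding one action to $B$. A ladder with $n$ rungs needs $n-1$ labels.

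\paragraph{The ladder is necessary.}
For the converse we build a DM whose actions have rapidly increasing stakes. Whenever fair advice makes one action profitable, that advice together with the group makes the next action far more profitable. If the context is not $n$-dominant, we can arrange that fair advice never justifies the last action. Somewhere along the chain she must then discriminate.

\section{Preliminaries and Definitions}

\subsection{Classification Context and Notation}
A \define{classification context} $\Ctx$ is a finitely supported joint distribution of a class $C\in\Psi$, a group $G\in\mathcal G$ and features $X$. The features may or may not include the group. We assume that there are at least two groups and that each class occurs in each group. (Under the conventions of \cite{mp}, no classifier satisfies fair treatment otherwise.) Define vectors in $\mathbb R^\Psi$ by
\[
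\pi(c)=\Pr[C=c],\qquad F_g(c)=\Pr[G=g\mid C=c],\qquad p_g=F_g/\Pr[G=g].
\]
Vectors are multiplied coordinatewise, $\one$ is the all-ones vector, $\|\cdot\|$ is the maximum norm, and $\ip xy=\sum_c\pi(c)x(c)y(c)$. Thus $\sum_gF_g=\one$ and $\ip{p_g}y=\E[y(C)\mid G=g]$.

We fix a set $A$ of $n\ge2$ actions. A \define{utility} is a function $u:\Psi\times A\to[0,1]$, and $u_a=u(\cdot,a)$. Multiplying $u$ by a positive constant, or adding a function of the class alone, does not change which strategies are optimal. Constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $\Ctx$ and $n$.

\subsection{Fair Treatment}
A classifier is a randomized map from features to a countable set of outcomes. It is \define{fair} if its outcome $Z$ is independent of $G$ given $C$; this is $0$-fair treatment in \cite{mp}. The \define{profile} of an outcome $o$ is the vector $\ell_o(c)=\Pr[Z=o\mid C=c]$. For a fair classifier,
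\[
\E\big[u(C,a)\cdot 1\{Z=o,\ G=g\}\big]=\ip{F_g\ell_o}{u_a}.
\]

Let $\mathcal T$ be the linear space of real functions $\phi$ of the features for which $\E[\phi(X)\mid C=c,G=g]$ does not depend on $g$, and call this value $(\Lin\phi)(c)$. A fair classifier is the same thing as a family of nonnegative members of $\mathcal T$ that sum to $1$. Every profile of a fair classifier therefore lies in the polyhedral cone
\[
\Lambda=\{\Lin\phi:\ \phi\in\mathcal T,\ \phi\ge0\},
\]
which we call the \define{fair cone}.

The value of a fair classifier $\rho$ with outcomes in $A$ is $\val(\rho)=\sum_a\ip{\ell_a}{u_a}$. Two benchmarks will be used throughout:
\[
v^*=\max_\rho\val(\rho),\qquad V=\sum_g\max_a\ip{F_g}{u_a}.
\]
They are the utility of the best fair decision rule and the utility of judging by group alone.

\subsection{Stateful Classifiers and Rational Fairness}
Fix $T>1$ and let $\gamma=1-1/T$. A \define{stateful classifier} interacts with the DM as follows. The DM first sends a message. Then, in each round $t=0,1,\ldots$:
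\begin{enumerate}
\item The stateful classifier selects a fair classifier. Its choice may depend on everything that has happened, including earlier actions and individuals.
\item An individual $(C_t,G_t,X_t)$ is drawn from $\Ctx$, independently of the past.
\item The DM sees $G_t$ and the outcome of the selected classifier on $X_t$, and picks any $a_t\in A$.
\end{enumerate}
Fair treatment in every round is thus part of the definition. The DM's \define{payoff} is $\E\sum_t\gamma^tu(C_t,a_t)$. A strategy, possibly randomized, is \define{fair} if it does not use the groups. Under a fair strategy each decision is, given the past, the outcome of a fair classifier. Hence the decisions satisfy equalized odds and the payoff is at most $Tv^*$.

\begin{definition}
A stateful classifier satisfies \define{rational fairness} if for every utility some fair strategy is optimal among all strategies. The \define{gain from discriminating} for a utility $u$ is the supremum of the payoff over all strategies minus its supremum over fair strategies.
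\end{definition}
An optimal strategy remains optimal conditioned on any view that it reaches with positive probability. So this is the ex-interim requirement of \cite{mp}, with zero error, for the action set $A$.

\section{Characterizing Fair Stateful Classifiers}

\begin{definition}\label{def:dom}
A context is \define{$n$-imitating} if, for every partition of $\mathcal G$ into at most $n$ nonempty blocks, some fair classifier has one outcome for each block $H$, with profile $\sum_{g\in H}F_g$.

It is \define{$n$-dominant} if, in addition, $F_{g_1}\cdots F_{g_{n-1}}\in\Lambda$ for all $g_1,\ldots,g_{n-1}\in\mathcal G$, not necessarily distinct.

It is \define{strictly $n$-dominant} if these products lie in the interior of $\Lambda$ in $\mathbb R^\Psi$, and the imitating classifiers can be chosen to give every outcome positive probability on every feature value.
\end{definition}
Summing over one index at a time shows that all shorter products, including $\one$, then also lie in $\Lambda$ (respectively, its interior). With two classes, the product condition says that each $(F_g(1)/F_g(0))^{n-1}$ lies between the smallest and the largest likelihood ratio of a fair outcome. For instance, the example following Theorem \ref{thm:binary} is strictly $3$-dominant.

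\begin{restated}
Let $\Ctx$ be a context and $n=|A|\ge2$.
\begin{enumerate}
\item[(1)] If $\Ctx$ is strictly $n$-dominant, there are constants $T_0,Q$ such that for every $T\ge T_0$ some stateful classifier satisfies rational fairness and gives every DM an optimal payoff of at least $Tv^*-Q$. Its outcomes are recommended actions. Unless a constant decision is optimal, every optimal strategy follows the recommendation in every round with probability $1$.
\item[(2)] If $\Ctx$ is not $n$-dominant, then for every $T>1$ there is a utility whose gain from discriminating is $\Omega\big(T/(T\log 2T)^{n-2}\big)$ under every stateful classifier.
\item[(3)] If $\Ctx$ is $n$-imitating, some stateful classifier keeps the gain at most $1$ for all $u$ and $T$. Otherwise some utility has gain $\Omega(T)$ under every stateful classifier.
\item[(4)] Fix the distribution of $X$ given $(C,G)$. The distributions of $(C,G)$ for which $\Ctx$ is $n$-dominant but not strictly so form a set of Lebesgue measure zero.
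\end{enumerate}
\end{restated}

Theorem \ref{thm:binary} is a special case. There $z=F_g$ for the first group $g$, and $R\subseteq\Lambda$ is convex and symmetric about $\frac12\one$. If $z$ is interior to $R$, then so is $\one-z$, and $z$ is achieved by a proper mixture of a fair classifier with a coin toss. So the context is strictly $2$-dominant. If $z\notin R$, it is not $2$-imitating.

\section{Proof of Theorem \ref{thm:main}}
Sections \ref{sec:ladder}--\ref{sec:one} prove part (1), and assume that $\Ctx$ is strictly $n$-dominant.

\subsection{A Ladder of Information}\label{sec:ladder}
For $0\le j\le n-2$, let $\Lambda_j$ be the convex cone generated by the vectors
\[
F_{g_1}\cdots F_{g_j}\,y,\qquad g_1,\ldots,g_j\in\mathcal G,\quad y\in[e^{-j\xi},e^{j\xi}]^\Psi.
\]
Here $\xi>0$ is small enough that the corresponding vectors for $j=n-1$ lie in $\Lambda$. Put $\Lambda_{n-1}=\Lambda$. These cones are polyhedral, and $\Lambda_0$ is the ray through $\one$. Each box lies in the interior of the next and each $F_g$ is strictly positive. Therefore
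\begin{equation}\label{eq:ladder}
F_g\ell\in\inte\Lambda_{j+1}\qquad\text{for all } g,\ j\le n-2\text{ and nonzero }\ell\in\Lambda_j.
\end{equation}
Summing over $g$ shows that the cones are nested and that $\one\in\inte\Lambda_1$.

For $B\subseteq A$ with $|B|\ge2$, a \define{rule for $B$} is a fair classifier with outcomes in $B$ and all profiles in $\Lambda_{|B|-1}$. The rules for $B$ form a polytope. Let $v(B)$ be the largest value of such a rule. Note that $v(A)=v^*$.

\paragraph{Tilting.}
Call a fair classifier \define{$j$-open} if every outcome has positive probability on every feature value and has its profile in $\inte\Lambda_j$. Since $\Lambda$ has nonempty interior, $\Lin$ has a linear right inverse. So in a $j$-open classifier we may add any sufficiently small vector $y$ to one profile and subtract it from another. The result is a fair classifier with profiles in $\Lambda_j$. We call this a \define{tilt} by $y$, and apply it to the following finite list of classifiers:
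\begin{itemize}
\item[(i)] An unbiased coin toss and the imitating classifiers of Definition \ref{def:dom}. These are $1$-open by \eqref{eq:ladder}.
\item[(ii)] For each $g$, each $j\le n-2$, and each $\ell$ in a fixed finite set of nonzero generators of $\Lambda_j$ (with $\ell=\one$ for $j=0$), a $(j+1)$-open classifier with profiles $\alpha F_g\ell$ and $\one-\alpha F_g\ell$, where $0<\alpha\le1$.
\end{itemize}
To obtain (ii), note that $F_g\ell-s\one\in\Lambda$ for some $s>0$. Hence $F_g\ell=\Lin\phi$ for a strictly positive $\phi\in\mathcal T$, and we use $\alpha\phi$ and $1-\alpha\phi$ with $\alpha$ small.

Fix $\eta\in(0,1]$ such that every classifier on the list allows all tilts with $\|y\|\le\eta$, and let $\beta=\eta\min_c\pi(c)$. Suppose two outcomes recommend actions $a$ and $b$. Tilting by $\eta\operatorname{sign}(u_a-u_b)$ then raises the value by at least $\beta\|u_a-u_b\|$.

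\subsection{Probation and Insurance}
We use the following constants, none of which depends on $u$ or $T$:
\begin{gather*}
\lambda=\frac{\eta}{\max_g\|p_g\|},\qquad M=\frac8{\beta^2},\qquad K_1=\lceil4M^2\rceil,\qquad K_0=\Big\lceil2M\Big(\frac{nK_1}\lambda+1\Big)\Big\rceil,\\
Q=(K_0+nK_1)\Big(1+\frac1\lambda\Big),\qquad T_0=\frac{20Q^2}\beta.
\end{gather*}
Since $\|p_g\|\ge1$, we have $\lambda\le1$ and $\|\lambda(\one-p_g)\|\le\eta$. For $b,d\in A$, let $J(b,d,g)$ be the coin toss between $b$ and $d$, tilted toward $b$ by $\lambda(\one-p_g)$. Then
\begin{equation}\label{eq:coin}
\val(J(b,d,g))=\tfrac12\ip\one{u_b+u_d}+\lambda\ip{\one-p_g}{u_b-u_d}.
\end{equation}

\paragraph{The stateful classifier.}
Let $T\ge T_0$. The DM either declines advice or names a \define{contract} $(B,\rho,d)$. Here $B\subseteq A$ has at least two elements, $\rho$ is a vertex of the polytope of rules for $B$, and $d\in A$ is a \emph{default} action.
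\begin{itemize}
\item \emph{Probation.} Recommend $d$ for $K_0$ rounds, and then each action of $B$ for $K_1$ rounds, ignoring the features. Let $N=K_0+K_1|B|$, let $b_t$ be the recommendation in round $t<N$, and record the groups $\bg=(g_0,\ldots,g_{N-1})$ of these individuals. Let $I=\{K_0,\ldots,N-1\}$.
\item \emph{Service.} In every round $t\ge N$, use the following mixture $\rho_\bg$. For each $s\in I$, it runs $J(b_s,d,g_s)$ with probability $\gamma^{s-N}/(\lambda T)$. With the remaining probability it runs $\rho$.
\item \emph{Silence.} If the DM declines or ever departs from a recommendation, output a fixed action from then on.
\end{itemize}
We have $\gamma^N\ge1-N/T\ge\frac12$. If the DM always obeys, the expected discounted number of rounds that use $\rho$ is
\[
\omega=\gamma^NT-\sum_{s\in I}\gamma^s/\lambda\ \ge\ T-Q>0.
\]
In particular, the mixture is well defined. It is a fair classifier with outcomes in $B\cup\{d\}$ and profiles in $\Lambda_{|B|-1}$.

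\paragraph{Surplus.}
Fix a utility. For each $g$, let $a_g$ maximize $\ip{p_g}{u_a}$, and let $a^\circ$ be any one of the actions $a_g$. Subtract $u_{a^\circ}$ from every $u_a$, so that $u_{a^\circ}=0$. Write
\[
\|a\|=\|u_a\|,\qquad\|B\|=\max_{b\in B}\|b\|,\qquad r=\max_g\|a_g\|,\qquad\kappa_g(a)=\ip{p_g}{u_{a_g}-u_a}.
\]
Thus $\kappa_g(a)$ is the cost of playing $a$ when only the group $g$ is known. We have $0\le V\le r$ and $0\le\kappa_g(a)\le r+\|a\|$.

The \define{surplus} of a strategy is its payoff minus $TV$. Let $S$ be the larger of $0$ and the best surplus obtained by naming a contract and always obeying. Put $\sigma=S/T$. We will show that no strategy has surplus above $S$.

Obeying the contract $(B,\rho,d)$ gives surplus $\E\,Y(\bg)$, where
\[
Y(\bg)=\gamma^NT\big(\val(\rho_\bg)-V\big)-\sum_{t<N}\gamma^t\kappa_{g_t}(b_t).
\]
Substitute \eqref{eq:coin} and $\kappa_g(b)=\kappa_g(d)-\ip{p_g}{u_b-u_d}$. The terms $\ip{p_{g_s}}{u_{b_s}-u_d}$ cancel, which is the purpose of the insurance. What remains is
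\begin{equation}\label{eq:ins}
Y(\bg)=Y_0(d)-\sum_{t<N}\gamma^t\kappa_{g_t}(d),
\end{equation}
where
\[
Y_0(d)=\omega\big(\val(\rho)-V\big)+\sum_{s\in I}\gamma^s\left(\frac{\ip\one{u_{b_s}+u_d}-2V}{2\lambda}+\ip\one{u_{b_s}-u_d}\right)
\]
does not depend on $\bg$.

\subsection{Bounding the Temptation to Discriminate}
We next show that an action which could seriously tempt the DM would also give her a valuable contract.

\begin{claim}\label{clm:contract}
If $|B|\ge2$, $\|B\|\ge r$ and $v(B)-V\ge\frac\beta2\|B\|$, then $\|B\|\le4\sigma/\beta$.
\end{claim}
\begin{proof}
Obey the contract $(B,\rho,a^\circ)$, where $\rho$ is a vertex of value $v(B)$. The rounds not using $\rho$ have discounted weight at most $Q$, and each has surplus at least $-\|B\|-V\ge-2\|B\|$. Since $T\ge10Q/\beta$,
\[
S\ge(T-Q)\tfrac\beta2\|B\|-2Q\|B\|\ge\tfrac\beta4T\|B\|.\qedhere
\]
\end{proof}

\begin{claim}\label{clm:tempt}
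The following hold.
\begin{itemize}
\item[(a)] $r\le4\sigma/\beta$.
\item[(b)] $\kappa_g(a)\ge\|a\|/M-\sigma$ for every action $a$ and every group $g$.
\item[(c)] Let $|B|\ge2$, let $\ell\in\Lambda_{|B|-1}$ be nonzero, and let $a$ maximize $\ip{F_g\ell}{u_a}$ over $A$. Then $\|a\|\le M(\|B\|+\sigma)$.
\end{itemize}
\end{claim}
\begin{proof}
(a) Assume $r>0$. The set $B=\{a_g:g\in\mathcal G\}$ contains $a^\circ$ and an action of norm $r$. Partition the groups according to $a_g$. The imitating classifier for this partition is a rule for $B$ of value $V$. Tilting between these two actions gives $v(B)\ge V+\beta r$, and Claim \ref{clm:contract} applies.

(b) Assume $a\ne a^\circ$ and let $B=\{a,a^\circ\}$. Use the classifier from (ii) that recommends $a$ with profile $\alpha F_g$, and $a^\circ$ otherwise. Since $\ip{p_g}{u_{a_g}}\ge0$, its value is $\alpha\Pr[G=g]\ip{p_g}{u_a}\ge-\kappa_g(a)$. After tilting,
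\[
v(B)-V\ge\beta\|a\|-\kappa_g(a)-r.
\]
So either $\|a\|\le\frac2\beta(\kappa_g(a)+r)$, or Claim \ref{clm:contract} gives $\|a\|\le4\sigma/\beta$. By (a), in both cases $\|a\|\le M(\kappa_g(a)+\sigma)$.

(c) Assume $a\notin B$, so that $j=|B|-1\le n-2$, and fix $b\in B$. We have $\ip{F_g\ell}{u_a-u_b}\ge0$, so the same inequality holds with $\ell$ replaced by one of the fixed generators $\ell'$ of $\Lambda_j$. Use the classifier from (ii) that recommends $a$ with profile $\alpha F_g\ell'$, and $b$ otherwise. It is a rule for $B\cup\{a\}$ of value at least $\ip\one{u_b}\ge-\|B\|$. After tilting,
\[
v(B\cup\{a\})-V\ge\beta\|a\|-2\|B\|-r.
\]
So either $\|a\|\le\frac2\beta(2\|B\|+r)$, or Claim \ref{clm:contract} applies to $B\cup\{a\}$ and gives $\|a\|\le4\sigma/\beta$. Part (a) again completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main} (1)}\label{sec:one}
Fix any contract $(B,\rho,d)$. We first bound the surplus of a DM who may disobey it.

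\begin{claim}\label{clm:deviate}
Every strategy that names this contract has surplus at most $\E[(1-q)Y(\bg)+qS/3]$, for some random variable $q\in[0,1]$. If the strategy disobeys with positive probability, then $\E q>0$.
\end{claim}
\begin{proof}
The surplus equals $\E\sum_t\gamma^t\big(u(C_t,a_t)-u(C_t,a_{G_t})\big)$. In a round of probation or silence, the term for that round has conditional expectation $-\gamma^t\kappa_{G_t}(a_t)\le0$, given the past, $G_t$ and $a_t$. Replace each such term by this conditional expectation. Histories on which the DM disobeys during probation then contribute at most $0$, and on them we set $q=1$.

On any other history, probation contributes $-P$, where $P=\sum_{t<N}\gamma^t\kappa_{g_t}(b_t)$. Let
\[
\Delta=2M(\|B\|+\|d\|+\sigma).
\]
By Claim \ref{clm:tempt} (b), and since $K_0,K_1\ge4M^2$,
\begin{equation}\label{eq:fee}
P\ge\frac{K_0}2\Big(\frac{\|d\|}M-\sigma\Big)+\frac{K_1}2\Big(\frac{\|B\|}M-\sigma\Big)\ge\Delta-Q\sigma\ge\Delta-S/3.
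\end{equation}

Condition on such a history of the first $N$ rounds. Let $N+\tau$ be the first round in which the DM disobeys, and set $q=\E\gamma^\tau$, with $\gamma^\infty=0$. An obeyed service round has expected surplus $x=\val(\rho_\bg)-V\le\|B\cup\{d\}\|$. Given any recommendation and group, Claim \ref{clm:tempt} (c) shows that the best action beats the recommended one by at most $M(\|B\|+\sigma)+\|B\cup\{d\}\|$. This is at most $\Delta-x$.

Whether $\tau\ge i$ is settled before round $N+i$, and silent rounds add nothing positive. So the surplus from round $N$ on, discounted to that round, is at most
\[
\E\Big[\sum_{i\le\tau}\gamma^ix+\gamma^\tau(\Delta-x)\Big]=(1-q)Tx+q\Delta.
\]
The total contribution of this history is therefore at most $(1-q)Y(\bg)+q(\Delta-P)$. Now apply \eqref{eq:fee}.
\end{proof}

The next claim says that the groups seen during probation cannot turn a contract worth choosing into one worth abandoning.

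\begin{claim}\label{clm:dichotomy}
Either $Y(\bg)<S$ for all $\bg$, or $Y(\bg)\ge S/2$ for all $\bg$.
\end{claim}
\begin{proof}
Obeying $(B,\rho,a^\circ)$ has surplus at most $S$, and $\kappa_g(a^\circ)\le r$. So \eqref{eq:ins} gives $Y_0(a^\circ)\le S+Nr$. The formula for $Y_0$ gives $Y_0(d)\le Y_0(a^\circ)+nK_1\|d\|/\lambda$. Apply Claim \ref{clm:tempt} (b) to the first $K_0$ terms of the sum in \eqref{eq:ins}. By the choice of $K_0$ and Claim \ref{clm:tempt} (a),
\[
Y(\bg)\le S+Nr+\frac{nK_1}\lambda\|d\|-\frac{K_0}2\Big(\frac{\|d\|}M-\sigma\Big)\le S+\frac{5Q\sigma}\beta-\|d\|.
\]
If $\|d\|>5Q\sigma/\beta$, the first alternative holds. Otherwise $0\le\kappa_g(d)\le r+\|d\|\le9Q\sigma/\beta$ for all $g$. By \eqref{eq:ins}, any two values of $Y$ then differ by at most $9Q^2\sigma/\beta\le S/2$. So if one value is at least $S$, all of them are at least $S/2$.
\end{proof}

We now combine the two claims. Under the first alternative, every strategy naming the contract has surplus at most $S$, and strictly less if $S>0$. Under the second, its surplus is at most
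\[
\E\,Y(\bg)-\tfrac S6\,\E q\ \le\ S-\tfrac S6\,\E q.
\]
Declining advice gives surplus at most $0$. Hence no strategy has surplus above $S$.

If $S>0$, naming a best contract and obeying it is optimal, and this strategy is fair. The same inequalities show that every optimal strategy names a contract and obeys it with probability $1$. If $S=0$, then $r=0$ by Claim \ref{clm:tempt} (a). Always playing $a^\circ$ then has surplus $0$, so it is optimal and fair.

Finally, return to the original utility in $[0,1]$. Obeying a contract $(A,\rho,d)$ with $\val(\rho)=v^*$ has payoff at least $\omega v^*\ge Tv^*-Q$. \qed

\subsection{Proof of Theorem \ref{thm:main} (2) and (3)}
We begin with part (3), which rests on Blackwell's argument \cite{blackwell}.

\begin{claim}\label{clm:blackwell}
$\Ctx$ is $n$-imitating if and only if $v^*\ge V$ for every utility.
\end{claim}
\begin{proof}
An imitating classifier for the partition according to $a_g$ has value $V$. Conversely, suppose some partition cannot be imitated. The profile tuples $(\ell_H)_H$ of fair classifiers with one outcome per block form a polytope that misses $(\sum_{g\in H}F_g)_H$. A separating hyperplane gives vectors $u_H$ with
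\[
\sum_H\sum_{g\in H}\ip{F_g}{u_H}>\max\sum_H\ip{\ell_H}{u_H}.
\]
Rescale them into $[0,1]$ and duplicate one of them as needed to obtain $n$ actions. Then $V>v^*$.
\end{proof}

If $\Ctx$ is not $n$-imitating, this utility gains at least $T(V-v^*)$ by judging by group alone. If $\Ctx$ is $n$-imitating, let the DM name a fair classifier with outcomes in $A$, and run it until she first disobeys. Obedience earns at most $v^*$ per round in expectation, silence earns at most $V\le v^*$, and the first disobedience adds at most $1$. So every payoff is at most $Tv^*+1$, while a fair strategy earns $Tv^*$. This proves part (3).

It also proves part (2) when $\Ctx$ is not $n$-imitating. The remaining case is the following.

\begin{proposition}\label{prop:lower}
Suppose $F_{g_1}\cdots F_{g_{n-1}}\notin\Lambda$. For every $T>1$ there is a utility whose gain from discriminating is $\Omega\big(T/(T\log2T)^{n-2}\big)$ under every stateful classifier.
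\end{proposition}
\begin{proof}
Since $\Lambda$ is a closed convex cone, there is a vector $w$ with $\|w\|=1$ such that
\[
\ip\ell w\le0\ \text{ for all }\ell\in\Lambda,\qquad\delta:=\ip{F_{g_1}\cdots F_{g_{n-1}}}w>0.
\]
Let $h$ be a positive integer, to be chosen later. Name the actions $0,\ldots,n-1$ and set
\[
u_0=0,\qquad u_{n-1}=w,\qquad u_i=\frac{F_{g_{i+1}}u_{i+1}}{2h}\quad(1\le i\le n-2).
\]
These utilities lie in $[-1,1]$, and rescaling them into $[0,1]$ only halves the gain.

Fix a stateful classifier and a fair strategy. Let $D$ be the amount by which its payoff falls short of the supremum over all strategies. Condition on everything the DM knows in round $t$ other than $G_t$, including her own coins. Then $(C_t,G_t)$ has distribution $\pi(c)\ell(c)F_g(c)$ for some $\ell\in\Lambda$. Indeed, this holds given the entire past and the current outcome, by fair treatment, and it survives averaging over the part of the past she has not seen. Her conditional expected utility is $U_t=\ip\ell{u_{a_t}}$. Put
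\[
y_t=\gamma^t\,\E\max(U_t,0),\qquad y=\sum_ty_t.
\]
The rounds from any given round onward contribute at most $y$ to her payoff. We compare her strategy with two others.

First, she could ignore the advice, play action $1$ on group $g_1$, and play action $0$ otherwise. Hence
\begin{equation}\label{eq:first}
D\ge T\delta(2h)^{2-n}-y.
\end{equation}

Second, fix a round $t$. If $U_t>0$, her action $i=a_t$ is neither $0$ nor $n-1$. She could instead play $i+1$ when $G_t=g_{i+1}$, and $0$ otherwise. This yields $\ip{F_{g_{i+1}}\ell}{u_{i+1}}=2hU_t$. Consider the strategy that agrees with hers before round $t$, makes this switch if $U_t>0$, and otherwise plays $0$ in round $t$ and in all later rounds. It shows that $D\ge2hy_t-y$. Since $y_t\le\gamma^t$, we also have $y\le h\max_ty_t+T\gamma^h$. Therefore
\begin{equation}\label{eq:second}
D\ge y-2T\gamma^h.
\end{equation}

Adding \eqref{eq:first} and \eqref{eq:second} gives $D\ge\frac12T\delta(2h)^{2-n}-T\gamma^h$. Take $h=\lceil kT\ln2T\rceil$, so that $\gamma^h\le(2T)^{-k}$. For a large enough constant $k=k(\delta,n)$, this is at most $\frac14\delta(2h)^{2-n}$ for all $T>1$. Then $D\ge\frac14T\delta(2h)^{2-n}$.
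\end{proof}

\subsection{Concluding the Proof of Theorem \ref{thm:main}}
Only part (4) remains. The space $\mathcal T$, the map $\Lin$ and the cone $\Lambda$ are determined by the distribution of $X$ given $(C,G)$. So dominance depends on the distribution of $(C,G)$ only through $F=(F_g)_g$.

If $\Lambda$ has empty interior, dominance confines each $F_g$ to a fixed hyperplane, which is a condition of measure zero. Otherwise $\Lin$ is onto, and $\one\in\inte\Lambda$. Suppose $F$ is $n$-dominant, and for $0<s\le1$ let
\[
F'_g=(1-s)F_g+s\one/|\mathcal G|.
\]
Then $F'$ is strictly $n$-dominant. To imitate it, run the classifier for $F$ with probability $1-s$, and otherwise output the block of a uniformly random group. A product of $n-1$ vectors $F'_g$ expands into a member of $\Lambda$ plus a positive multiple of $\one$, so it lies in $\inte\Lambda$.

Each ray from the point $F_g\equiv1/|\mathcal G|$ thus contains at most one point that is $n$-dominant but not strictly so. The set of such points is semialgebraic, hence measurable, and it therefore has measure zero. \qed

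\appendix

\section{Decision-Makers with Private Evidence}\label{sec:private}
Suppose each individual also comes with finite-valued evidence $W$ that only the DM sees. Fair strategies may use $W$. Fix a fair classifier with finitely many outcomes, and denote its outcome by $Z$. We call the evidence \define{unbiased} if $(Z,W)$ is independent of $G$ given $C$. Let $v_W$ be the best expected utility in one round from seeing $(Z,W)$, and $V_W$ the best from seeing $(G,W)$. We now apply the insurance idea in every round, using each individual's class and group after the decision.

\begin{theorem}\label{thm:private}
Suppose $\Lambda$ has nonempty interior. There is a constant $K=K(\Ctx,n)$ such that, for all $T\ge2$ and $\theta\in[T^{-1/2},1]$, one stateful classifier has the following property. For every utility and all unbiased evidence with $v_W\ge V_W+K\theta$, some fair strategy is within
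\[
\epsilon=KTe^{-\theta\sqrt T/K}
\]
of the optimal payoff, and earns at least $T(v_W-\theta)-\epsilon$.
\end{theorem}
\begin{proof}
Since $\Lin$ has a linear right inverse, there is $\eta>0$ with the following property. Whenever $\sum_ay_a=0$ and all $\|y_a\|\le\eta$, some fair classifier recommends each $a$ with profile $\frac1n\one+y_a$.

The stateful classifier keeps an account $m_a\in\mathbb R^\Psi$ for each action, initially zero. Each round is of one of two kinds, which is announced to the DM.
\begin{itemize}
\item With probability $1-\theta$ it is \emph{free}. The DM is shown $Z$ and acts as she likes. If the class, group and action are $c,g,a$, then for every $b\in A$ we add to $m_b(c)$ the amount
\[
\frac1{\pi(c)}\Big(\frac1{p_g(c)}-1\Big)\Big(1\{b=a\}-\frac1n\Big).
\]
\item With probability $\theta$ it is \emph{directed}. Action $a$ is recommended with profile $\frac1n\one+m_a/(\gamma\theta T)$.
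\end{itemize}
The classifier falls silent once the DM disobeys in a directed round or some $\|m_a\|$ exceeds $\eta\gamma\theta T$. The accounts always sum to zero, so it is well defined. Let $\tau$ be the first silent round.

Subtract a function of the class so that $\sum_au_a=0$. Then $0\le v_W\le1$. Let $v=(1-\theta)v_W$, and let $\Phi_t=\sum_a\ip{m_a}{u_a}$ at the start of round $t$. Each update is $O(1)$, so $|\Phi_t|=O(\theta T)$ for $t\le\tau$.

In a free round,
\[
u(C_t,a_t)+\Phi_{t+1}-\Phi_t=u(C_t,a_t)/p_{G_t}(C_t).
\]
Reweighting by $1/p_G(C)$ preserves the distribution of $(C,Z,W)$ and makes $G$ independent of it, because the evidence is unbiased. So the right-hand side has expectation at most $v_W$, \emph{however the DM uses the group}. Equality holds if she uses the best rule based on $(Z,W)$.

An obeyed directed round has expected utility $\Phi_t/(\gamma\theta T)$, and disobeying adds at most $1$. Since $1+1/(\gamma T)=1/\gamma$, given any history with $t<\tau$ we get
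\[
\E\big[u(C_t,a_t)+\Phi_{t+1}-\Phi_t/\gamma\big]\le v+\Pr[\text{the DM disobeys in round }t].
\]
Multiply by $\gamma^t$ and sum over $t<\tau$. The terms in $\Phi$ telescope, and each silent round is worth at most $V_W$. So every strategy has payoff at most
\[
Tv-\E\Big[\gamma^{\tau-1}\big(\gamma T(v-V_W)+\Phi_\tau-1\big)\Big],
\]
where the term in brackets is $0$ if $\tau=\infty$. As $v-V_W\ge(K-1)\theta$ and $\theta T\ge1$, this is at most $Tv$ for large $K$.

Now consider the fair strategy that uses the best rule based on $(Z,W)$ in free rounds, obeys in directed rounds, and plays uniformly at random in silent rounds. The same calculation, now with equality in each round before $\tau$, gives it payoff at least $Tv-O(T)\,\E\gamma^{\tau-1}$.

Under this strategy the action is independent of the group given the class, and $\E[1/p_G(C)\mid C]=1$. So each $m_b(c)$ is a martingale with increments $O(1)$. For $t=\lceil\theta T^{3/2}\rceil$, the maximal form of the Azuma--Hoeffding inequality gives
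\[
\Pr[\tau\le t]\le2n|\Psi|\,e^{-\Omega(\theta^2T^2/t)}=2n|\Psi|\,e^{-\Omega(\theta\sqrt T)}.
\]
Finally, $\E\gamma^{\tau-1}\le\Pr[\tau\le t]+\gamma^t$ and $\gamma^t\le e^{-\theta\sqrt T}$. The fair strategy therefore earns at least $Tv-\epsilon$ for large $K$, and $v\ge v_W-\theta$.
\end{proof}

\section{On the Use of Past Individuals}\label{sec:past}
The classifier of Theorem \ref{thm:main} (1) remembers the groups of a constant number of individuals. Some memory of this kind is necessary. Call a stateful classifier \define{transcript-based} if the fair classifier it selects in each round is determined by the DM's message and the earlier outcomes and actions. This covers arbitrary menus, probation periods and punishments for disobedience.

\begin{proposition}
Suppose the base rates are unequal and every feature value occurs in every class. Then no transcript-based classifier satisfies rational fairness, for any $T>1$ and $n\ge2$.
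\end{proposition}
\begin{proof}
Choose $g$ with $F_g$ nonconstant, and let $f=\min_cF_g(c)>0$. The distribution of $C$ given an outcome is a mixture of its distributions given feature values. So the conditional variance of $F_g(C)$ is always at least some $\nu>0$. For a fair outcome, learning in addition that $G=g$ raises the conditional mean of $F_g(C)$ by the ratio of this variance to that mean, which is at least $\nu$.

For $x\ge0$, let $u^x$ give action $1$ utility $F_g(c)-x$ and all other actions utility $0$. Call $x$ \emph{profitable} if some strategy has positive payoff under $u^x$. Then $0$ is profitable and no $x\ge1$ is. Assuming rational fairness, we show that $x+\nu/T$ is profitable whenever $x$ is, which is a contradiction.

Take a fair strategy with payoff $P>0$ under $u^x$, and let $\tau$ be the first round in which it plays action $1$. Modify it in that round. If $G_\tau=g$, continue as before with probability $f/\Pr[G_\tau=g\mid\text{transcript}]$. In every other event, never play action $1$.

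The new strategy continues with probability exactly $f$, whatever the transcript. When it does, its expected utility in round $\tau$ is at least $\nu$ higher than before. Later rounds are unaffected, since individual $\tau$ influences them only through the transcript. The discounted number of times it plays action $1$ is at most $T\gamma^\tau$. Its payoff under $u^{x+\nu/T}$ is therefore at least
\[
f\Big(P+\nu\,\E\gamma^\tau-\frac\nu T\cdot T\,\E\gamma^\tau\Big)=fP>0.\qedhere
\]
\end{proof}

\end{document}
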